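# The KL Cost of Calibrating Gaussian Models to Black-Box Polyhedral Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration seeks the distribution nearest to a generative model, in Kullback–Leibler (KL) divergence, under which a statistic has a prescribed mean. We determine how near fine-tuning can come when the statistic is a black box that may be evaluated $Q$ times. The base model is the standard Gaussian on $\mathbb R^n$, and the statistic indicates a union of at most $S$ unknown halfspaces. Its base probability $p<1/2$ and its target $p^*$ are fixed, so the optimal divergence is a constant. Let $Q$ be a sufficiently large polynomial in $n$, and let $S\ge Q^{26}$. We prove that making the event rarer costs $\Theta(n/\log^2 n)$ nats in the worst case, over all architectures and algorithms. Making it more common costs only $\Theta(\log S)$ nats, provided $\log S\le n^{1/3}$. Methods that query only their own samples still pay $\Omega(n/\log^2 n)$ in this second direction, unless a sampled log-likelihood ratio exceeds $n/1000$.

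## 1 Introduction

The frequency with which a generative model produces some kind of output often has to be corrected after training. Smith et al. (2025) pose this task as a KL projection onto a moment constraint and give two fine-tuning algorithms for it, CGM-relax and CGM-reward. Both treat the statistic as a black box, which in one of their experiments is a call to an image-to-text model. Their theory shows that the exact minimizers of the two losses approach the maximum entropy solution. It leaves open how close one can get with a limited number of evaluations.

We answer this question for a family of problems modeled on their two rare event experiments, one of which halves the probability of a mode while the other raises it to $0.8$. The two directions have very different costs.

**Problem statement.** The base model is $\gamma=\mathcal N(0,\mathrm{Id}_n)$. Fix $p\in(0,1/2)$ and a target $p^*\in(0,1)$ with $p^*\neq p$. Let $\mathcal H_S$ consist of the unions $H$ of at most $S$ open halfspaces with $|\gamma(H)-p|\le 1/n$. The statistic $h=\mathbb 1_H$ reports whether any of $S$ linear detectors fires. The maximum entropy solution reweights $H$ and its complement, and its divergence from $\gamma$ is

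$$
p^*\log\frac{p^*}{p}+(1-p^*)\log\frac{1-p^*}{1-p}+o(1). \tag{1}
$$

An *algorithm* knows $\gamma,p,p^*$ and $S$. It evaluates $h$ at up to $Q$ adaptively chosen points and returns a probability measure $q$. It may use randomness and unlimited computation, but $q$ cannot call $h$ afterwards. It *succeeds at cost $D$* if $\mathrm{KL}(q\|\gamma)\le D$ and

- $q(H)\le p^*$ when $p^*<p$ (*suppression*), or
- $q(H)\ge p^*$ when $p^*>p$ (*amplification*).

Permitting overshoot only strengthens our lower bounds. Let $D^*(Q,S)$ be the infimum of the costs at which some algorithm succeeds with probability at least $2/3$ on every $H\in\mathcal H_S$. All statements are for fixed $p,p^*$ and sufficiently large $n$. The letters $c,C$ denote positive absolute constants.

**Related work.** Khalifa et al. (2021), Smith et al. (2025) and Diamant and Trippe (2026) develop fine-tuning methods for distributional constraints. Jiang et al. (2026) study the sampling cost of post-processing, where attributes are observed at generation time. Moitra et al. (2026) study the computational cost of tilting by a given reward. We know of no earlier minimax bound on the divergence of a calibrated model under a query budget.

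The closest lower bound is due to De and Servedio (2021). Following Blum et al. (1998), they show that polynomially many queries predict membership in a convex set with advantage only $\tilde O(n^{-1/2})$. We borrow their device of revealing the first violated constraint, and we apply it to random polytopes of the kind introduced by Nazarov (2003). Their theorem does not determine the cost of calibration, because a model at divergence $D$ can concentrate on a set of mass $e^{-D}$, which hardly affects prediction error. Indeed, prediction is symmetric between $H$ and its complement, whereas our two costs can differ exponentially.

Our suppression algorithm is a natural evolution strategy (Glasmachers et al., 2010). Its analysis iterates an influence inequality, as Kahn et al. (1988) did for Boolean functions. De et al. (2022) prove such an inequality for symmetric convex sets with a square-root logarithmic gain and conjecture a logarithmic one. We need the logarithmic gain without symmetry, so we prove it as a lemma. The net used there is related to Gaussian process sparsification (Nadimpalli, 2026). Our amplification algorithm extracts a halfspace by finite differences, as in Lee et al. (2018). Nelson et al. (2012) observed a different asymmetry between a convex class and its complement, for the problem of finding one evasive point.

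## 2 Calibrating with a Limited Number of Queries

We treat the two directions in turn and then apply the results to CGM. Appendix A proves all of the lower bounds, and Appendices B and C analyze the two algorithms.

### 2.1 Suppressing an Event

> **Theorem 2.1.** Let $p^*<p$ and $\Lambda=\log(p/p^*)$.
>
> (a) If $Q\ge n$, $\log Q=o(\sqrt n)$ and $S\ge Q^{26}$, then $D^*(Q,S)\ge c\,\Lambda^2 n/\log^2 Q$.
>
> (b) If $Q\ge n^9$, then $D^*(Q,S)\le C\,\Lambda^2 n/\log^2 n$ for every $S$.

For polynomial budgets $Q\ge n^9$ and $S\ge Q^{26}$, the two bounds match, including their dependence on $p$ and $p^*$. Part (a) holds even if each positive answer also reveals a halfspace containing the query.

The hard event is a union of many random halfspaces, each of tiny mass. Avoiding the few that were discovered accomplishes nothing. What remains useful is to contract the whole distribution, by a relative amount of order $\Lambda/\log Q$, and this is paid for in all $n$ coordinates.

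The upper bound needs only an affine map of the noise and the score function gradient estimator.

**Algorithm 1** (Affine fine-tuning). Start from $m=0$ and $A=\mathrm{Id}$. Repeat at most $n^2$ times:

1. Draw $z_1,\dots,z_M\sim\gamma$ with $M=n^7$, and set $f_i=1-h(m+Az_i)$.
2. If $1-\frac1M\sum_i f_i\le p^*-1/n$, stop.
3. Compute $\hat b=\frac1M\sum_i f_iz_i$ and $\hat G=\frac1M\sum_i f_i(z_iz_i^\top-\mathrm{Id})$.
4. Update $m\leftarrow m+A\hat b/n$, and then $A\leftarrow A(\mathrm{Id}+\hat G/n)$.

Return $\mathcal N(m,AA^\top)$.

We show that the gradient never falls below $c\log n/\sqrt n$ times the current probability of $H$. The target is therefore reached along a path of length $O(\Lambda\sqrt n/\log n)$.

### 2.2 Amplifying an Event

For amplification, one discovered halfspace is enough, since mass can be moved into it.

> **Theorem 2.2.** Let $p^*>p$ and $\alpha=(p^*-p)/(1-p)$.
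>
> (a) If $Q\ge n$, $\log Q=o(n^{1/3})$ and $S\ge Q^{26}$, then
> $$D^*(Q,S)\ge c\,(p^*-p)^2\min\{\log S,\ n^{1/3}\}.$$
> If also $\log S=o(n^{1/3})$, then $D^*(Q,S)\ge(\alpha-o(1))\log(S/Q)$.
>
> (b) If $Q\ge n^2$ and $S\ge n$, then
> $$D^*(Q,S)\le\min\{(\alpha+o(1))\log S,\ C_{p,p^*}\sqrt n\},$$
> where $C_{p,p^*}$ depends only on $p$ and $p^*$.

In particular, $D^*(Q,S)=(\alpha+o(1))\log S$ whenever $Q\ge n^2$ and $\log Q\ll\log S\ll n^{1/3}$.

To describe the algorithm, write $H=\bigcup_s\{x:\langle\theta_s,x\rangle>1\}$, which is possible because $\gamma(H)<1/2$. Put $F(x)=\max\{0,\max_s\langle\theta_s,x\rangle\}$. For $t>0$, a query at $x/t$ tells whether $F(x)>t$, so bisection evaluates $F$.

**Algorithm 2** (Probing, with a parameter $\kappa$ chosen in Appendix C).

1. Estimate $\nabla F$ by finite differences at $\lceil n^{2/3}\rceil$ independent Gaussian points. Keep the estimate $\hat\theta$ of largest norm.
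2. Set $m=(\|\hat\theta\|^{-1}+\kappa^{-1/2})\,\hat\theta/\|\hat\theta\|$.
3. Return a mixture of $\gamma$ and $\mathcal N(m,\mathrm{Id})$, with weight $\alpha+o(1)$ on the latter.

For the $\sqrt n$ bound, we first test a slight dilation of $\gamma$ and probe only if it fails.

### 2.3 Consequences for CGM-relax and CGM-reward

Algorithm 2 queries clusters of nearby points, whereas both CGM algorithms evaluate $h$ only on fresh samples from the base or current model. Call an algorithm *on-policy* if it draws each query from a model $q'$ chosen using the earlier queries and answers. A model collapsed near a point could imitate any query. We therefore count a run as failed if one of its queries has $\log(dq'/d\gamma)>n/1000$. Both CGM algorithms already compute these log-ratios during training.

> **Theorem 2.3.** Let $p^*>p$, $Q\ge n$, $\log Q=o(\sqrt n)$ and $S\ge Q^{26}$. If an on-policy algorithm, subject to this cap, succeeds at cost $D$ with probability at least $2/3$ on every $H\in\mathcal H_S$, then $D\ge c\,(p^*-p)^2n/\log^2Q$.

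Take $Q\ge n^2$ and $S\ge Q^{26}$, both polynomial in $n$. Probing then amplifies at cost $O(\log n)$, while every such on-policy method has worst-case cost $\Omega(n/\log^2n)$.

**The relax loss.** CGM-relax minimizes $(q(H)-p^*)^2+\lambda\,\mathrm{KL}(q\|\gamma)$. The infimum of this loss is at most $\lambda$ times (1). For fixed $\lambda$, however, no algorithm with the budget of Theorem 2.1(a) lowers it more than $o(1)$ below its initial value on our random suppression instances, except with vanishing probability (Appendix A.3).

**Other model classes.** KL divergence is invariant under bijections. All three theorems therefore hold for a normalizing flow with Gaussian noise, with the halfspaces taken in its latent space. The lower bounds also hold for the path divergence of a diffusion model with terminal law $\gamma$, since path divergence dominates terminal divergence.

## 3 Conclusion

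A single binary constraint can separate black-box fine-tuning from the maximum entropy solution by a factor of order $n/\log^2 n$. For suppression, no choice of loss or architecture removes this factor at a polynomial budget. For amplification, querying away from the model's own samples can reduce it exponentially.

These are asymptotic worst-case results, and we have not optimized the exponents $9$ and $26$. They do not explain the excess divergence in the simulations of Smith et al., where each event is a single halfspace. Two gaps remain. With unrestricted $S$, we place the polynomial-budget cost of amplification only between $n^{1/3}$ and $n^{1/2}$. For suppression, we give no matching upper bound at superpolynomial budgets.

## Appendix A. Lower Bounds

In this section we construct a random event (A.1), determine what queries reveal about it (A.2), and deduce the lower bounds (A.3).

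Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, and $o_P(1)$ for a term tending to zero in probability. We use the Mills ratio bound $\bar\Phi(z)\ge\varphi(z)/(1+z)$ for $z\ge0$. We also use two standard consequences of $\mathrm{KL}(q\|\gamma)\le D$ (Boucheron et al., 2013). For every set $B$ and every $1$-Lipschitz function $\psi$,

$$
q(B)\le\frac{D+1}{\log(1/\gamma(B))},\qquad \int\psi\,dq\le\int\psi\,d\gamma+\sqrt{2D}. \tag{2}
$$

### A.1 A Random Event

Throughout this appendix, $Q\ge n$, $N\ge Q^{25}$, $\log N=o(\sqrt n)$ and $D=o(n)$. Set

$$
\beta=N^{-1/11},\qquad \varepsilon=36\log N\,\sqrt{D/n},
$$

and note that $\beta Q^2\to0$.

Let $\Pi$ be a Poisson process on $[0,1]\times\mathbb R^n$ with intensity $\mu=N\,dt\otimes\gamma$. For $r>0$ define

$$
R(x)=\{(t,v):\langle v,x\rangle>r\sqrt n\},\qquad H=\{x:\Pi\cap R(x)\ne\emptyset\}.
$$

Each point of $\Pi$ contributes one halfspace to $H$. We have $\mu(R(x))=N\bar\Phi(r\sqrt n/\|x\|)$, and $x$ belongs to $H$ with probability $\pi(x)=1-e^{-\mu(R(x))}$. Choose $r$ so that $\int\pi\,d\gamma=p$. Since $\|x\|/\sqrt n\to1$ under $\gamma$, this forces $r^2=(2+o(1))\log N$.

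Define a shell and a family of cones by

$$
\Sigma=\{x:\sqrt n/2\le\|x\|\le2\sqrt n\},\qquad \operatorname{cone}(y)=\{x:\langle x,y\rangle>\|x\|\|y\|/16\}.
$$

Each cone, and also $\Sigma^c$, has Gaussian measure at most $e^{-n/512}$. By (2), every $q$ with $\mathrm{KL}(q\|\gamma)\le D$ gives mass $o(1)$ to the union of $\Sigma^c$ and any $Q+1$ cones, uniformly in their choice.

**Lemma A.1.** Let $x\in\Sigma\setminus\operatorname{cone}(y)$ and $B'=R(y)\cap\{t\le t'\}$. Then $\mu(R(x)\cap B')\le\beta(\mu(B')+1)$. If also $y\in\Sigma$, then $\mu(R(x)\cap R(y))\le\beta\mu(R(y))$.

*Proof.* We may assume $y\neq0$. For $v\sim\gamma$, the variables $\xi_x=\langle v,x\rangle/\|x\|$ and $\xi_y=\langle v,y\rangle/\|y\|$ are standard normal with correlation at most $1/16$. Membership in $R(x)$ requires $\xi_x>r/2$. Given any value $\xi_y\in(0,3r]$, this has probability at most $\bar\Phi(5r/16)\le N^{-25/256+o(1)}\le\beta/2$. The remaining region $\{\xi_y>3r\}$ has intensity $N\bar\Phi(3r)\le\beta$, which proves the first claim. For $y\in\Sigma$, that intensity is at most a fraction $\bar\Phi(3r)/\bar\Phi(2r)\le\beta/2$ of $\mu(R(y))$, which proves the second. ∎

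For regions $R$ and $R'$, the indicators that $\Pi$ meets them have covariance

$$
e^{-\mu(R\cup R')}\big(1-e^{-\mu(R\cap R')}\big)\le\mu(R\cap R')\,e^{-\mu(R')}. \tag{3}
$$

**Lemma A.2.** With probability $1-o(1)$, $H\in\mathcal H_{2N}$. Moreover, every $q$ with $\mathrm{KL}(q\|\gamma)\le D$ satisfies

$$
\int_\Sigma|\log(\pi/p)|\,dq\le\varepsilon+o(1),\qquad \int|\pi-p|\,dq\le\varepsilon+o(1). \tag{4}
$$

*Proof.* The process has at most $2N$ points with probability $1-o(1)$. Also $\mathbb E\gamma(H)=p$. Lemma A.1, (3) and the bound $(u+1)e^{-u}\le1$ give $\operatorname{Var}\gamma(H)\le\beta+2e^{-n/512}=o(n^{-2})$. Chebyshev's inequality proves the first claim.

The function $\pi$ depends only on $\varrho=\|x\|$. On $\Sigma$ we have $z:=r\sqrt n/\varrho\le 2r$, so

$$
0\le\frac{d\log\pi}{d\varrho}\le\frac{d\log\bar\Phi(z)}{d\varrho}\le\frac{z(1+z)}{\varrho}\le\frac{12r^2}{\sqrt n}.
$$

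By (2), $\int\big|\|x\|-\sqrt n\big|\,dq\le\sqrt2+\sqrt{2D}$. Hence $\int_\Sigma|\log(\pi/\pi_0)|\,dq\le\varepsilon+o(1)$, where $\pi_0$ is the value of $\pi$ at radius $\sqrt n$. Since $|\pi-\pi_0|\le|\log(\pi/\pi_0)|$, the case $q=\gamma$, $D=0$ shows that $\pi_0=p+o(1)$. Both bounds in (4) follow. ∎

### A.2 What the Queries Reveal

Fix an algorithm. We may assume that its output always satisfies $\mathrm{KL}(q\|\gamma)\le D$, by replacing any other output with $\gamma$.

Answer its $i$th query $y_i$ by sweeping $R(y_i)$ in order of increasing $t$. Stop at the first point of $\Pi$, or at $t=1$ if there is none. Let $B_i$ be the swept region and $B=\bigcup_iB_i$. The *record* consists of the algorithm's randomness, its queries, and the points at which sweeps stopped. Let $U\subseteq H$ be the union of the at most $Q$ halfspaces contributed by these points.

The recorded points are the only points of $\Pi$ in $B$. By the strong Markov property, applied to each sweep in turn, $\Pi$ restricted to $B^c$ is still Poisson with intensity $\mu$ given the record. Each sweep ends no later than its first new point, so it adds intensity at most $1$ to $B$ in expectation. Thus $\mathbb E\mu(B)\le Q$.

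**Lemma A.3.** Even if the algorithm sees the record,

$$
q(H)=q(U)+\int_{U^c}\pi\,dq+o_P(1).
$$

*Proof.* Condition on the record, and let $X=\Sigma\setminus\bigcup_i\operatorname{cone}(y_i)$. Then $q(X^c)=o(1)$. By Lemma A.1, every $x\in X$ satisfies

$$
\mu(R(x)\cap B)\le\zeta:=\beta Q(\mu(B)+1)=o_P(1).
$$

A point $x\in X\setminus U$ lies in $H$ exactly when $\Pi$ meets $R(x)\setminus B$. The conditional probability of this is within $\zeta$ of $\pi(x)$.

For two such points with $x\notin\operatorname{cone}(x')$, Lemma A.1 and (3) bound the conditional covariance by $\beta e^{\zeta}$. The other pairs have $q\otimes q$ mass $o(1)$. The conditional variance of $q((H\cap X)\setminus U)$ is therefore $o_P(1)$, and Chebyshev's inequality completes the proof. ∎

An on-policy algorithm cannot locate even the recorded halfspaces.

**Lemma A.4.** Stop an on-policy algorithm, with output $\gamma$, just before any query that violates the cap. Then $q(U)=o_P(1)$.

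*Proof.* Append a test point $y_{Q+1}\sim q$. Consider a simulated run in which query $i$ is answered from an independent copy $\Pi_i$ of $\Pi$. Call it a *collision* if the point recorded for some query $i$ lies in $R(y_j)$ for some $j\ne i$.

The real and simulated records can be coupled to agree unless there is a collision. To see this, suppose they agree before query $j$, and let $\Pi$ coincide with $\Pi_j$ outside the region already swept. Without a collision, no earlier recorded point lies in $R(y_j)$. Also, the first point of $\Pi_j$ in $R(y_j)$, if there is one, lies outside the swept region. Both sweeps then stop at the same place. Since $y_{Q+1}\in U$ is itself a collision, $\mathbb Eq(U)$ is at most the simulated collision probability.

By the cap, the probability that some performed query lies outside $\Sigma$ or in the cone of an earlier query is at most $Q(Q+1)e^{n/1000-n/512}=o(1)$. For the test point, the corresponding probability is $o(1)$ by (2).

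The simulated algorithm sees only binary answers. Given these and all the $y_j$, the vector recorded for a positive query $i$ therefore has law $\gamma$ conditioned on $\langle v,y_i\rangle>r\sqrt n$. By Lemma A.1, the collision probability is at most $(Q+1)^2\beta+o(1)=o(1)$. ∎

### A.3 Proofs of the Lower Bounds

In each case we take $2N\le S$ and show that the algorithm fails on the random event with probability $1-o(1)$. By Lemma A.2, it then fails with probability greater than $1/3$ on some fixed member of $\mathcal H_S$.

*Proof of Theorem 2.1(a).* Take $N=Q^{25}$. For bounded $\varepsilon$, Lemma A.3, (4) and Jensen's inequality give

$$
q(H)\ge\int\pi\,dq-o_P(1)\ge pe^{-\varepsilon}-o_P(1). \tag{5}
$$

With $D=\Lambda^2n/(72\log N)^2$ we have $\varepsilon=\Lambda/2$, and so $pe^{-\varepsilon}=\sqrt{pp^*}>p^*$. ∎

The claim about the relax loss in Section 2.3 is the case $D=1/\lambda$ of (5), for which $\varepsilon=o(1)$. Outputs with larger divergence have loss above $1$.

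*Proof of Theorems 2.2(a) and 2.3.* Lemma A.3 and (4) give

$$
q(H)\le p+(1-p)\,q(U)+\varepsilon+o_P(1). \tag{6}
$$

For Theorem 2.3, take $N=Q^{25}$, choose $D$ so that $\varepsilon=(p^*-p)/2$, and apply Lemma A.4.

For Theorem 2.2(a), take $N=\min\{S/2,\ e^{n^{1/3}}\}$. With probability $1-o(1)$, all vectors of $\Pi$ have norm at most $(1+o(1))\sqrt n$. Each halfspace then has measure at most $N^{-1+o(1)}$, and (2) gives

$$
q(U)\le(1+o(1))\frac{D+1}{\log(N/Q)}.
$$

Since $\log^3N\le n$, we also have $\varepsilon\le36\sqrt{D/\log N}$. Thus (6) rules out $D=c(p^*-p)^2\log N$ for small $c$.

Finally, suppose $\log S=o(n^{1/3})$ and $D=\alpha'\log(S/Q)$ for a fixed $\alpha'\in(0,\alpha)$. Then $\varepsilon=o(1)$, and (6) gives $q(H)\le p+(1-p)\alpha'+o_P(1)$, where $p+(1-p)\alpha'<p^*$. ∎

## Appendix B. Suppression by Affine Fine-tuning

We first bound the gradient from below (B.1) and then analyze Algorithm 1 (B.2). We use four standard facts.

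- **Brascamp–Lieb inequality** (1976). Under a density proportional to $e^{-W}$ with $\nabla^2W\succ0$, we have $\operatorname{Var}\psi\le\mathbb E\langle\nabla\psi,(\nabla^2W)^{-1}\nabla\psi\rangle$. This includes the Gaussian Poincaré inequality. It also implies that $\gamma$ conditioned on a convex set has covariance at most $\mathrm{Id}$.
- **Prékopa's theorem.** Gaussian smoothing preserves log-concavity.
- **Sudakov's inequality** (Boucheron et al., 2013). An $\epsilon$-separated subset $T_0$ of $T$ satisfies $\epsilon\sqrt{\log|T_0|}\le C\,\mathbb E\sup_{t\in T}\langle t,z\rangle$, where $z\sim\gamma$.
- **Hypercontractivity** (O'Donnell, 2014). Under $\gamma$, a polynomial $\psi$ of degree at most $j$ satisfies $\|\psi\|_k\le k^{j/2}\|\psi\|_2$ for $k\ge2$.

### B.1 A Lower Bound on the Gradient

For a convex polyhedron $K$, put $f=\mathbb 1_K$ and

$$
b=\mathbb E[f(z)z],\qquad G=\mathbb E[f(z)(zz^\top-\mathrm{Id})],\qquad g=(b,G),
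$$

with $\|g\|^2=\|b\|^2+\|G\|_F^2$. Bessel's inequality gives $\|g\|\le1$.

**Lemma B.1.** There is an absolute constant $\eta>0$ with the following property. For each fixed $s_0>0$ and all large $n$, every convex polyhedron with $s=1-\gamma(K)\in[s_0,1/2]$ satisfies $\|g\|\ge\eta s\log n/\sqrt n$.

*Proof.* Write $\ell=\log n$ and suppose the bound fails. Then

$$
\|b\|^2\le n^{-1/4},\qquad\|G\|_{\mathrm{op}}\le n^{-1/4},\qquad I:=-\operatorname{tr}G\le\eta s\ell.
$$

Let $W_i$ be the squared norm of the degree-$i$ Hermite component of $f$, and let $\Psi_j=\sum_{i\le j}iW_i$. Then

$$
\frac s2\le\operatorname{Var}f=\sum_{j\ge1}\frac{\Psi_j}{j(j+1)}. \tag{7}
$$

We will contradict (7) by bounding each $\Psi_j$.

**Step 1: the boundary.** Let $\sigma$ be Gaussian surface measure on $\partial K$, with total mass $\Gamma$. Let $\nu(y)$ be the outer unit normal and $d(y)=\langle y,\nu(y)\rangle$. Since $\gamma(K)\ge1/2$, we have $d\ge0$. The divergence theorem gives $I=\int d(y)\,\sigma(dy)$.

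As in Nazarov (2003), the outward normal rays from the facets are disjoint, so

$$
s\ge\int\!\!\int_0^\infty e^{-td(y)-t^2/2}\,dt\,\sigma(dy)\ge\int\frac{\sigma(dy)}{1+d(y)}.
$$

Cauchy–Schwarz gives $\Gamma^2\le s(\Gamma+I)$. Hence $\Gamma\le s+\sqrt{sI}\le2s\sqrt{\eta\ell}$.

**Step 2: smoothing.** Fix $j\ge1$ and set $\rho=(1-1/(2j))^{1/2}$. Define $u(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,z)$ and $V=-\nabla u$. Gaussian integration by parts gives $\|V\|\le\sqrt j$. We also have

$$
V(x)=\rho\int\nu(y)\,\mathcal K(x,y)\,\sigma(dy),
$$

where the Mehler kernel $\mathcal K\ge0$ satisfies $\int\mathcal K(x,y)\gamma(dx)=1$. Consequently,

$$
\mathbb E\|V\|\le\Gamma,\qquad \sup_{w\in K}\langle V(x),w\rangle\le\omega(x):=\int d(y)\,\mathcal K(x,y)\,\sigma(dy),\qquad\mathbb E\omega=I.
$$

Let $P$ be the projection of $V$ onto polynomials of degree less than $j$. Then $\mathbb E\|P\|^2=\sum_{i\le j}i\rho^{2i}W_i\ge\Psi_j/2$. In particular, for every $j$,

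$$
\Psi_j\le2\,\mathbb E\|V\|^2\le2\sqrt j\,\Gamma\le4s\sqrt{\eta\ell j}. \tag{8}
$$

**Step 3: no direction carries much of $V$.** The matrix $M=-\nabla^2\log u$ satisfies $0\preceq M\preceq\frac{\rho^2}{1-\rho^2}\mathrm{Id}$. The lower bound is Prékopa's theorem. The upper bound holds because $\log u(x)+\rho^2\|x\|^2/(2(1-\rho^2))$ is a log-Laplace transform and hence convex. It follows that $M(\mathrm{Id}+M)^{-1}M\preceq\rho^2M$.

For a unit vector $e$, let $J=\mathbb E[(\partial_eu)^2/u]$. We have $\mathbb E\partial_eu=\rho\langle b,e\rangle$ and $\mathbb E\partial_e^2u=\rho^2e^\top Ge$. Applying Brascamp–Lieb to $\partial_e\log u$ under the probability measure $u\gamma/(1-s)$ gives

$$
J-\frac{\rho^2\langle b,e\rangle^2}{1-s}\le\rho^2\,\mathbb E[u\,e^\top Me]=\rho^2\big(J-\rho^2e^\top Ge\big).
$$

Thus $J\le6jn^{-1/4}$. Since $u\le1$,

$$
\mathbb E\langle P,e\rangle^2\le\mathbb E\langle V,e\rangle^2\le6jn^{-1/4}. \tag{9}
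$$

**Step 4: low degrees.** Suppose $j\le\ell/8$, and set

$$
\Omega=\frac{\sqrt\eta\,\ell^2}{j},\qquad\epsilon=\frac{j^2}{\ell^{3/2}},\qquad T=\Big\{t:\|t\|\le\sqrt j,\ \sup_{w\in K}\langle t,w\rangle\le\Omega\Big\}.
$$

The function $z\mapsto\sup_{t\in T}\langle t,z\rangle$ is $\sqrt j$-Lipschitz. It is at most $\Omega$ on $K$, so it has a median at most $\Omega$. Its mean is therefore at most $\Omega+\sqrt j\le2\Omega$. By Sudakov's inequality, a maximal $\epsilon$-separated set $T_0\subseteq T$ containing $0$ satisfies

$$
\log|T_0|\le C\eta\ell\,(\ell/j)^6.
$$

Let $\tilde V$ be the point of $T_0$ nearest to $V$ when $\omega\le\Omega$, and let $\tilde V=0$ otherwise. In the first case $V\in T$, so $\|V-\tilde V\|\le\min\{\epsilon,\|V\|\}$. The second case has probability at most $I/\Omega$. Hence

$$
\mathbb E\|V-\tilde V\|^2\le\epsilon\Gamma+jI/\Omega\le3s\sqrt\eta\,j^2/\ell.
$$

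Take $k=e^{\ell/(8j)}\ge2$. Since $x^6e^{-x/8}$ is bounded for $x\ge0$, a small absolute $\eta$ ensures that $|T_0|^{1/k}\le n^{1/32}$. Hypercontractivity and (9) now give

$$
\mathbb E\langle\tilde V,P\rangle\le|T_0|^{1/k}\max_{t\in T_0}\|\langle t,P\rangle\|_k\le n^{1/32}\,n^{1/16}\,\sqrt6\,j\,n^{-1/8}=\sqrt6\,j\,n^{-1/32}.
$$

The identity $\mathbb E\|P\|^2=\mathbb E\langle V-\tilde V,P\rangle+\mathbb E\langle\tilde V,P\rangle$ implies $\mathbb E\|P\|^2\le\mathbb E\|V-\tilde V\|^2+2\mathbb E\langle\tilde V,P\rangle$. Therefore

$$
\Psi_j\le6s\sqrt\eta\,j^2/\ell+10jn^{-1/32}. \tag{10}
$$

Using (10) for $j\le\ell/8$ and (8) for larger $j$, the sum in (7) is at most $24s\sqrt\eta+o(1)$. This is a contradiction once $\eta\le10^{-4}$. ∎

### B.2 Analysis of Algorithm 1

We first record a dimension-free expansion. If $Y$ is symmetric and $\|(v,Y)\|\le1/2$, then

$$
\mathbb P\big(v+(\mathrm{Id}+Y)z\in K\big)=\gamma(K)+\langle g,(v,Y)\rangle+O(\|(v,Y)\|^2). \tag{11}
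$$

To check this, let $l_t$ be the log-density of $tv+(\mathrm{Id}+tY)z$ for $t\in[0,1]$. Put $Y_t=(\mathrm{Id}+tY)^{-1}Y$ and $w=(\mathrm{Id}+tY)^{-1}v+Y_tz$. Its derivatives in $t$, evaluated at the sample, are

$$
\dot l_t=\langle z,w\rangle-\operatorname{tr}Y_t,\qquad\ddot l_t=\operatorname{tr}Y_t^2-\|w\|^2-2\langle Y_tz,w\rangle.
$$

The first derivative of the probability at $t=0$ is $\mathbb E[f\dot l_0]=\langle g,(v,Y)\rangle$. The second derivative is at most $\mathbb E[\dot l_t^2+|\ddot l_t|]=O(\|(v,Y)\|^2)$ in absolute value.

*Proof of Theorem 2.1(b).* At step $t$, let $K_t=\{z:m_t+A_tz\notin H\}$. Let $s_t=1-\gamma(K_t)$, and let $g_t=(b_t,G_t)$ be the associated gradient. The estimates of $s_t$ and $g_t$ have total mean squared error at most $4n^2/M$. With probability $1-O(1/n)$, all estimates over the $n^2$ steps are therefore accurate to $1/n$. We work on this event.

Before stopping, $s_t>p^*-2/n$. By induction, $s_t\le1/2$. Lemma B.1 then shows that the estimation error is $o(\|g_t\|)$, and (11) gives

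$$
\frac{\|g_t\|^2}{2n}\le s_t-s_{t+1}\le\frac{2\|g_t\|^2}{n}. \tag{12}
$$

Each decrease is at least of order $\log^2n/n^2$. The algorithm thus stops at a time $\tau=o(n^2)$, having used at most $n^9$ queries, with $s_\tau\in[p^*-4/n,\ p^*]$. The length of its path is

$$
\mathcal L:=\sum_{t<\tau}\frac{\|\hat g_t\|}{n}\le4\sum_{t<\tau}\frac{s_t-s_{t+1}}{\|g_t\|}\le\frac{4\sqrt n}{\eta\log n}\sum_{t<\tau}\frac{s_t-s_{t+1}}{s_t}\le\frac{4\sqrt n\,(\Lambda+o(1))}{\eta\log n}.
$$

It remains to convert length into divergence. Since $\gamma$ conditioned on $K_t$ has covariance at most $\mathrm{Id}$, we have $G_t\preceq b_tb_t^\top/(1-s_t)\preceq2b_tb_t^\top$. Together with (12), this gives

$$
\|A_t\|_{\mathrm{op}}\le\exp\sum_{i<t}\Big(\frac{2\|g_i\|^2}{n}+\frac1{n^2}\Big)\le e^3,
$$

and so $\|m_\tau\|\le e^3\mathcal L$.

Let $a$ be the vector of logarithms of the singular values of $A_\tau$. The Euclidean norm of the log-singular values is subadditive under matrix products, by log-majorization (Bhatia, 1997, Chapter III). Hence $\|a\|\le\sum_t\|\log(\mathrm{Id}+\hat G_t/n)\|_F\le2\mathcal L$. Since every $a_i\le3$,

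$$
\mathrm{KL}(q\|\gamma)=\tfrac12\|m_\tau\|^2+\tfrac12\sum_i(e^{2a_i}-1-2a_i)\le C\mathcal L^2.\qquad∎
$$

## Appendix C. Amplification by Probing

Each halfspace in $H$ has measure at most $p+1/n$, which is bounded away from $1/2$. Thus $\|\theta_s\|\le L$ for some $L$ depending only on $p$, and $F$ is convex and $L$-Lipschitz. We first show that Algorithm 2 succeeds if $\nabla F$ is large often enough, and then verify this condition.

**Lemma C.1.** Suppose that $\kappa\to0$, $n\kappa^2\to\infty$ and $\gamma\{\|\nabla F\|\ge\kappa\}\ge n^{-0.6}$. Then Algorithm 2 uses $O(n^{5/3}\log n)$ queries and, with probability $1-o(1)$, succeeds at cost $(\alpha+o(1))/(2\kappa^2)$.

*Proof.* Use the forward differences $\delta_i(x)=(F(x+\tau e_i)-F(x))/\tau$ with $\tau=n^{-4}$. Convexity gives $\delta_i\ge\partial_iF$ almost everywhere. Translating $\gamma$ by a distance at most $\tau$ changes it by at most $\tau/2$ in total variation, so

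$$
\mathbb E[\delta_i-\partial_iF]=\frac1\tau\int_0^\tau\mathbb E[\partial_iF(z+te_i)-\partial_iF(z)]\,dt\le L\tau.
$$

By Markov's inequality, $\|\delta-\nabla F\|\le1/n$ at all trial points with probability $1-o(1)$. Also with probability $1-o(1)$, all the required values of $F$ lie in $[0,n]$. Bisection finds each to accuracy $n^{-7}$ with $O(\log n)$ queries. Every gradient estimate is then accurate to $2/n$.

With probability $1-o(1)$, some trial point has $\|\nabla F\|\ge\kappa$. The selected $\hat\theta$ is then within $2/n$ of some $\theta_s$ with $\|\theta_s\|\ge\kappa-4/n$. It follows that $\|m\|\le(1+o(1))/\kappa$ and

$$
\frac{\langle\theta_s,m\rangle-1}{\|\theta_s\|}\ge(1-o(1))\,\kappa^{-1/2}-O\Big(\frac1{n\kappa^2}\Big)\ge\tfrac12\kappa^{-1/2}.
$$

Hence $\mathcal N(m,\mathrm{Id})$ gives $H$ probability at least $1-\bar\Phi(\kappa^{-1/2}/2)=1-o(1)$. A deterministic mixture weight $\alpha+o(1)$ therefore ensures $q(H)\ge p^*$. By convexity of KL divergence, the cost is at most $(\alpha+o(1))\|m\|^2/2$. ∎

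*Proof of Theorem 2.2(b).* For the first bound we may assume $\log S\le n^{0.6}$, since otherwise the second bound is smaller. Take $\kappa^{-2}=2\log(4S/p)$. The halfspaces with $\|\theta_s\|<\kappa$ have total measure at most $S\bar\Phi(1/\kappa)\le p/4$. On the rest of $H$, which has measure at least $p/2$, we have $\|\nabla F\|\ge\kappa$ almost everywhere. Lemma C.1 gives cost $(\alpha+o(1))\log S$.

For the second bound, put $\delta=n^{-1/4}$ and $q_1=\mathcal N(0,(1+\delta)^2\mathrm{Id})$. Then $\mathrm{KL}(q_1\|\gamma)\le n\delta^2=\sqrt n$. Estimate $q_1(H)$ from $n$ samples, which is accurate to $o(1)$ with probability $1-o(1)$. If the estimate is at least $(1+p^*)/2$, return $q_1$.

Otherwise $\gamma\{F\le1/(1+\delta)\}\ge(1-p^*)/3$, while $\gamma\{F>1\}\ge p/2$. The Gaussian Poincaré inequality gives

$$
\mathbb E\|\nabla F\|^2\ge\operatorname{Var}F\ge\frac{p(1-p^*)\delta^2}{24}=:2\kappa^2.
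$$

Since $\|\nabla F\|\le L$, it follows that $\gamma\{\|\nabla F\|\ge\kappa\}\ge\kappa^2/L^2\ge n^{-0.6}$. Lemma C.1 now gives cost at most $C_{p,p^*}\sqrt n$. Both procedures use fewer than $n^2$ queries. ∎
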